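\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\II}{\mathcal I}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\I}{\mathrm I}
\newcommand{\Var}{\operatorname{Var}}

\title{Two-Point Identification and Sharp Lower Bounds\\ for Realized GARCH Quantile Models\\ with I.I.D. Standardized Days}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the coefficients of a realized GARCH quantile regression can be recovered from $m$ intraday returns per day. The log price is a continuous martingale, its standardized daily paths are i.i.d., and the standardized overnight return is unbounded. The intraday volatility dynamics, including leverage, are unspecified. Under a rank condition, the law of the data leaves at most two parameter values. This holds for every $m\ge1$ if standardized integrated volatility has all exponential moments, and for all large $m$ under a fourth moment condition. Two values do occur: for every $m$ we construct models with bounded, smooth intraday volatility that have different coefficients and exactly the same law of observed returns. We bound their separation with the best possible constant. Under uniform moment and nondegeneracy conditions, the minimax rate for the GARCH parameter from $n$ days is $n^{-1/2}+\min(b,m^{-1/2})$, where $b$ bounds the conditional mean of the realized volatility error given the GARCH innovations. When $b$ is unrestricted, the quantile coefficients have the same rate. In the minimax sense, therefore, no estimator improves on the rate of Kim, Oh and Wang or dispenses with their condition $n/m\to0$.
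\end{abstract}

\noindent\textbf{Keywords:} High-frequency data, minimax rate, partial identification, realized quantile, value at risk

\section{Introduction}

Realized GARCH and GARCH-It\^o models use a measure of intraday variation to update the conditional volatility of daily returns \citep{HHS,Song21,KSW}. In the GARCH-It\^o formulation the updating variable is integrated volatility, which is latent and is replaced in estimation by realized volatility. With $n$ days and $m$ noise-free returns per day, the replacement is commonly justified by the condition $n/m\to0$ \citep{Todorov}. Applications are far from this regime. A five-minute grid gives $m=78$, while $n$ is in the hundreds or thousands.

The same issue arises for conditional quantiles. Building on \citet{EM}, \citet{XK} and \citet{ZB}, \citet{KOW} proposed the model
\begin{equation}\label{eq:model}
Y_i=h_i\epsilon_i,\qquad h_{i+1}=\omega+\gamma h_i+\alpha\sqrt{IV_i}+\beta\sqrt{OV_i},
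\end{equation}
where $Y_i$ is the daily return, $IV_i$ is open-to-close integrated volatility, and $OV_i$ is the squared overnight return. If $q_\tau$ is the $\tau$-quantile of $\epsilon_i$ and $\theta=(\omega,\gamma,\alpha,\beta)$, the quantile regression coefficients are $\theta_\tau=q_\tau\theta$. They obtained the rate $n^{-1/2}+m^{-1/2}$ for $\theta$, and asymptotic normality for $\theta$ and $\theta_\tau$ when $n/m\to0$. They also asked for a version of the realized quantile of \citet{DH} that is robust to failures of self-similarity.

There are reasons to expect that the term $m^{-1/2}$ can be removed. Realized volatility errors are martingale differences across days, and \citet[Remark 3]{Song21} and \citet[Remark 6]{KSW} suggested, for models with noise, that this property could weaken the sampling condition. \citet{Song26} needs only $n=o(m^2)$ in a network model, assuming that the leading error is centered given the volatility path. \citet{HL} estimate the persistence of a latent series by instrumental variables without letting the measurement error vanish. On the other hand, \citet{Med02,Med03} showed that leverage can correlate the error with integrated volatility. These results do not say what the data determine when the intraday dynamics are unspecified.

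We answer this question for models whose standardized daily paths are i.i.d.\ continuous martingales with unbounded overnight returns and linearly independent regressors. Specifically, $\omega$, $q_\tau$ and the joint law of the returns and their conditional quantiles are always identified. The vector $(\gamma,\alpha,\beta)$ is identified up to two points, for every $m$ under exponential moments and for large $m$ under fourth moments. Both points can occur at any $m$. For example, $\alpha=0.5$ and $\alpha=0.25$ can generate the same law of five-minute returns. This construction yields sharp minimax lower bounds for $\theta$ and $\theta_\tau$ under uniform regularity conditions, and for the bias of any realized quantile. To our knowledge, neither the two-point bound nor the exact failure of identification has been noted before.

Several tools are borrowed. Conditioning on large overnight returns is identification at infinity in the sense of \citet{Cham}. The link between the realized volatility error and fourth powers of returns goes back to \citet{BNS}. Our couplings are single steps of data augmentation \citep{TW} and of a Metropolis--Hastings chain with a deterministic proposal \citep{Tierney}. The closest lower bounds that we know are those of \citet{JR} and \citet{Liu}, who hide a change in integrated volatility behind jumps on a fixed time interval. The latter matches the sampled laws exactly by letting the jumps react to the price. Our prices have no jumps, and the time span may be infinite.

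Section \ref{sec:model} sets up the model. Section \ref{sec:id} treats identification, and Section \ref{sec:est} treats estimation. Section \ref{sec:ex} gives the five-minute example, and Section \ref{sec:con} concludes. The proofs are in Section \ref{sec:proofs}.

\section{Realized GARCH quantile regression models}\label{sec:model}

\subsection{Models with i.i.d.\ standardized days}

We rescale time within a day so that $[-1,0]$ is the night and $[0,1]$ is the trading session. A \emph{standardized day} is a process
\[
M_t=\int_{-1}^t\sigma_s\,dW_s,\qquad EM_1^2=1,\qquad E\int_{-1}^1\sigma_t^4\,dt<\infty,
\]
where $W$ is a Brownian motion in a filtration $(\HH_t)$ and $\sigma\ge0$ is progressively measurable. The filtration may carry further randomness. Write
\[
\epsilon=M_1,\qquad u=|M_0|,\qquad V=\int_0^1\sigma_t^2\,dt,\qquad \xi=\sqrt V .
\]
The standardized returns are $Z=(z_0,\dots,z_m)$, where $z_0=M_0$ and $z_j=M_{j/m}-M_{(j-1)/m}$ for $j\ge1$. Their realized volatility is $R=\sum_{j=1}^m z_j^2$.

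Let $\Theta=\{\theta\in(0,\infty)^4:\gamma+\alpha+\beta<1\}$. A \emph{model} $P$ consists of a parameter $\theta\in\Theta$ and a standardized day. Take i.i.d.\ copies of the day indexed by $i\in\mathbb Z$, and put
\begin{equation}\label{eq:A}
A_i=\gamma+\alpha\xi_i+\beta u_i,\qquad h_i=\omega\Big(1+\sum_{l\ge1}A_{i-1}\cdots A_{i-l}\Big).
\end{equation}
Here and below $\|\cdot\|_p$ is the $L^p$ norm. The series converges in $L^2$ because $\|A\|_2\le\gamma+\alpha+\beta<1$. On day $i$ the log price moves as $h_i$ times the $i$th copy of $M$. Thus
\[
Y_i=h_i\epsilon_i,\qquad IV_i=h_i^2V_i,\qquad RV_i=h_i^2R_i,\qquad U_i:=\sqrt{OV_i}=h_iu_i,
\]
and $h_{i+1}=\omega+A_ih_i$ is the recursion \eqref{eq:model}. The conditional quantile of $Y_i$ given the previous days is $Q_{\tau,i}=q_\tau h_i$. The observations are the return vectors $O_i=h_iZ_i$.

\begin{remark}
\citet{KOW} take the standardized daily returns to be i.i.d. We ask the same of the whole standardized path, and we set the drift to zero. Their simulation design has this form. The restriction strengthens our lower bounds, but it is a real assumption in the identification results and upper bounds.
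\end{remark}

\subsection{Observational equivalence}

Two models are \emph{$m$-equivalent} if they give the same law to $(O_i)_{i\in\mathbb Z}$. The \emph{identified set} $\II_m(P)$ consists of the parameters of all models that are $m$-equivalent to $P$. For a candidate $\theta'$, define
\begin{equation}\label{eq:xi}
\xi(\theta')=(A-\gamma'-\beta'u)/\alpha' .
\end{equation}
This is the value that $\xi$ must take if $\theta'$ is to produce the same multiplier $A$. We measure the realized volatility error by
\[
\rho_m=\|R-V\|_2,\qquad b_m=\big\|E[R-V\mid u,\xi]\big\|_2 .
\]
Lemma \ref{lem:ito} below gives $b_m^2\le\rho_m^2\le24m^{-1}E\int_0^1\sigma_t^4dt$. We have $b_m=0$ if $\sigma$ is independent of $W$. We also have $b_m=0$ if the session's volatility path is $\HH_0$-measurable, as in the step function model that \citet{KOW} use for realized quantiles.

\section{Identification}\label{sec:id}

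\subsection{The size of the identified set}

We impose the following conditions on the true model only. The competing models are arbitrary.

\begin{assumption}\label{as:1}~
\begin{enumerate}
\item[(a)] $P(u>x)>0$ for every $x$.
\item[(b)] The random variables $1,\xi,u$ are linearly independent.
\end{enumerate}
\end{assumption}

\begin{remark}
Part (a) holds if the overnight return is Gaussian, or more generally if overnight volatility is bounded away from zero. Part (b) would be needed even if $IV_i$ were observed.
\end{remark}

The first result says exactly what the observations reveal.

\begin{proposition}\label{prop:1}
Let $m\ge1$ and let $P$ satisfy Assumption \ref{as:1}(a). A model $P'$ is $m$-equivalent to $P$ if and only if $\omega'=\omega$ and $(Z,A)$ has the same law under both models. In particular, $q_\tau$ and the law of $(O_i,Q_{\tau,i})_{i\in\mathbb Z}$ are identified.
\end{proposition}

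The identified set for $\theta_\tau$ is therefore $q_\tau\II_m(P)$. It remains to count the ways in which $A$ can be written as $\gamma+\alpha\xi+\beta u$.

\begin{theorem}\label{thm:1}
Let $P$ satisfy Assumption \ref{as:1}.
\begin{enumerate}
\item[(a)] If $Ee^{cV}<\infty$ for all $c>0$, then $\II_m(P)$ has at most two points for every $m\ge1$, and exactly one point for all sufficiently large $m$.
\item[(b)] Without the exponential moment condition, $\II_m(P)$ has at most two points for all sufficiently large $m$.
\item[(c)] For every $m\ge1$ and $\theta'\in\II_m(P)$,
\begin{equation}\label{eq:gap}
\|\xi(\theta')^2-V\|_2\le2b_m\le2\rho_m .
\end{equation}
If $b_m=0$, then $\II_m(P)=\{\theta\}$.
\end{enumerate}
The thresholds for $m$ in (a) and (b) depend on $P$.
\end{theorem}

\begin{remark}
Part (a) includes $m=1$. Under its conditions, opening and closing prices alone determine the coefficient of latent integrated volatility up to two values, and intraday prices can only eliminate one of them. By part (c), a model whose volatility is independent of $W$ is identified at every frequency, even against competitors with arbitrary leverage.
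\end{remark}

\subsection{Models with two parameter values}

The next theorem shows that the count in Theorem \ref{thm:1}(a) and the constant in \eqref{eq:gap} are both optimal.

\begin{theorem}\label{thm:2}~
\begin{enumerate}
\item[(a)] Let $m\ge1$. Let $\theta^+\ne\theta^-$ be points of $\Theta$ such that, for some $s\in(0,1)$,
\begin{equation}\label{eq:pair}
\omega^+=\omega^-,\qquad\beta^+=\beta^-,\qquad\gamma^++s\alpha^+=\gamma^-+s\alpha^- .
\end{equation}
Then there are $m$-equivalent models $P^\pm$ with parameters $\theta^\pm$. Both satisfy Assumption \ref{as:1}, and in both $\sigma$ is bounded, bounded away from zero, and infinitely differentiable on $[0,1]$. Moreover, $\II_m(P^\pm)=\{\theta^+,\theta^-\}$.
\item[(b)] For every $\varepsilon>0$ and all sufficiently large $m$, there are a model $P$ satisfying Assumption \ref{as:1} with $1/5\le\sigma_t^2\le1$ and a point $\theta'\in\II_m(P)$ such that
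\[
\|\xi(\theta')^2-V\|_2\ge(2-\varepsilon)\rho_m .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The construction rests on a symmetry. The morning returns leave some uncertainty about the morning variance. At midday we draw a second value of that variance from its posterior distribution. Given the returns, the true value and the drawn value are exchangeable. We then choose the afternoon variance so that the two resulting values of $\sqrt V$ are affine functions of each other. Exchanging their roles changes $(\gamma,\alpha)$ and leaves the law of the data unchanged. In both models $RV_i-IV_i$ is a martingale difference sequence.
\end{remark}

\section{Estimation}\label{sec:est}

\subsection{Minimax rates for the GARCH and quantile coefficients}

Fix $\tau\in(0,1)\setminus\{1/2\}$ and a constant $K$. Uniform statements require a quantitative form of Assumption \ref{as:1}.

\begin{assumption}\label{as:2}~
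\begin{enumerate}
\item[(a)] All coordinates of $\theta$ lie in $[1/K,K]$, and $\|A\|_8\le1-1/K$.
\item[(b)] $\sigma_t^2\ge1/K$ on $[-1,1]$, and $E\int_{-1}^1\sigma_t^8dt\le K$.
\item[(c)] The smallest eigenvalue of $E[(1,\xi,u)^\top(1,\xi,u)]$ is at least $1/K$.
\item[(d)] $\epsilon$ has a $K$-Lipschitz density $f$ with $f(q_\tau)\ge1/K$.
\end{enumerate}
\end{assumption}

For $b\in[0,\infty]$, let $\PP(b)$ be the class of models that satisfy Assumption \ref{as:2} and $b_m\le b$. For a target $\vartheta$, let $\RR(\vartheta;b)$ be the infimum of all $r$ for which some estimator $\tilde\vartheta$ based on $O_1,\dots,O_n$ satisfies
\[
\sup_{P\in\PP(b)}P(|\tilde\vartheta-\vartheta|>r)\le1/4 .
\]

\begin{theorem}\label{thm:3}
There is a constant $K_0(\tau)$ such that, for $K\ge K_0(\tau)$, $n\ge6$, $m\ge2$ and $b\in[0,\infty]$,
\[
\RR(\omega;b)\asymp n^{-1/2},\qquad \RR(\theta;b)\asymp n^{-1/2}+\min(b,m^{-1/2}).
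\]
If $b\ge1/m$, then also $\RR(\theta_\tau;b)\asymp n^{-1/2}+\min(b,m^{-1/2})$. The implied constants depend only on $K$ and $\tau$, and the upper bounds are attained by estimators that do not use $b$.
\end{theorem}

\begin{remark}\label{rem:clt}
For $b=\infty$ this is the rate in Theorem 1 of \citet{KOW}. The proof gives, for each $m$, two $m$-equivalent models whose values of $\alpha_\tau=q_\tau\alpha$ differ by at least $cm^{-1/2}$. For any estimator, the laws of $\sqrt n(\tilde\alpha_\tau-\alpha_\tau)$ under these models are translates by at least $c\sqrt{n/m}$. They cannot both converge to centered normal laws unless $n/m\to0$. The two models depend on $m$, so this is a statement about uniform inference. At the other extreme, $b=0$ permits root-$n$ estimation of $\theta$ with $m$ fixed. The estimators in the proof serve to establish the rates and are not designed for computation.
\end{remark}

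\begin{remark}
Assumption 2(c) of \citet{KOW} forces $Y_i$ to have all moments. It fails whenever $u$ is unbounded, as it is in their simulation design, since then $EA^p>1$ for large $p$. The obstruction in Remark \ref{rem:clt} does not depend on this. In those two models the Gaussian night may be replaced by the multiple of $\sin(W_0-W_{-1})$ with the same variance. The models remain $m$-equivalent, and $A\le\gamma+\alpha+\beta<1$, so $h_i$ is bounded and $Y_i$ is sub-Gaussian.
\end{remark}

\subsection{Realized quantiles without self-similarity}

The realized quantile regressor of \citet{KOW} targets $\Phi^{-1}(\tau)\sqrt{IV_i}$, where $\Phi$ is the standard normal distribution function. If volatility is constant over the session, a multiple of $\sqrt{RV_i}$ is unbiased for this target. To quantify departures from constancy, let $\mathcal D(\eta)$ be the class of standardized days with $1/2\le\sigma_0\le1$ and $|\sigma_t-\sigma_0|\le\eta$ for $t\in[0,1]$.

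\begin{theorem}\label{thm:4}
For $m^{-1/2}\le\eta\le1/4$,
\[
\inf_T\ \sup_{\mathcal D(\eta)}\big|E\,T(Z)-\Phi^{-1}(\tau)E\sqrt V\big|\asymp|\Phi^{-1}(\tau)|\,\eta\,m^{-1/2},
\]
where the infimum is over all statistics that are integrable throughout $\mathcal D(\eta)$, and the implied constants are absolute.
\end{theorem}

\begin{remark}
Thus, for this target, no modification of the realized quantile has bias $o(m^{-1/2})$ uniformly over a fixed neighborhood of constant volatility. The statistic $\Phi^{-1}(\tau)\sqrt R$ already attains the optimal order.
\end{remark}

\section{A numerical example}\label{sec:ex}

Let $m=78$, and consider
\[
\theta^-=(1,\ 0.1,\ 0.5,\ 0.2),\qquad\theta^+=(1,\ 0.1+\sqrt3/8,\ 0.25,\ 0.2).
\]
The first is the simulation parameter of \citet{KOW}. Let $v^+$ equal $0.6$ or $0.9$ with equal probabilities, and generate the first $39$ returns with spot variance $v^+$. Draw $v^-$ from the posterior distribution of $v^+$ given these returns. Set the afternoon spot variance as in Table \ref{tab:1}. This defines the session of $P^+$. In $P^-$ the morning is generated with $v^-$, and $v^+$ is the posterior draw. In both models the night is independent and Gaussian with variance $1-EV$.

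\begin{table}[ht]
\centering
\caption{Two $78$-equivalent models. Entries are rounded to three decimals.}\label{tab:1}
\medskip
\begin{tabular}{cccccc}
\hline
$v^+$&$v^-$&afternoon $\sigma^2$&$\xi$ in $P^+$&$\xi$ in $P^-$&$\gamma+\alpha\xi$ in both\\
\hline
0.9&0.9&0.600&0.866&0.866&0.533\\
0.6&0.6&0.900&0.866&0.866&0.533\\
0.9&0.6&1.177&1.019&0.942&0.571\\
0.6&0.9&0.255&0.654&0.760&0.480\\
\hline
\end{tabular}
\end{table}

The exact entries come from Lemma \ref{lem:twin} below with $s^2=3/4$, $\delta=1/3$, $x^\pm=(v^\pm-s^2)/2$, and $\psi_0,\psi_1$ uniform on the two halves of the session. The last two rows are not rare. If $p$ and $q$ are the two morning densities, the Cauchy--Schwarz inequality gives
\[
P(v^+\ne v^-)=\int\frac{pq}{p+q}\ge\frac12\Big(\int\sqrt{pq}\Big)^2=\frac12(0.96)^{39/2}>0.22 .
\]
Nevertheless, an infinite record of five-minute returns cannot distinguish $\alpha=0.5$ from $\alpha=0.25$.

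\section{Conclusion}\label{sec:con}

We studied realized GARCH quantile regression with i.i.d.\ standardized days and unspecified intraday dynamics. Under Assumption \ref{as:1}, the law of the value at risk process is identified, and under the further conditions of Theorem \ref{thm:1} its coefficients take at most two values. The second value can occur at every sampling frequency. It makes the rate $n^{-1/2}+m^{-1/2}$ minimax under Assumption \ref{as:2}. Within that class, a bound on $b_m$ determines how much the rate for $\theta$ can be improved.

We do not know whether three values can occur when $m$ is small and $V$ lacks some exponential moment. The rate for $\theta_\tau$ when $b<1/m$ also remains open.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $m$ or $b$. We write $|\cdot|$ for the Euclidean norm, and primes for quantities computed under $P'$. Standard facts on continuous martingales are taken from \citet{RY}.

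\begin{lemma}\label{lem:ito}
For every standardized day, $E[R-V\mid\HH_0]=0$ and
\[
E[(R-V)^2\mid\HH_0]=\frac23\sum_{j=1}^mE[z_j^4\mid\HH_0]\le\frac{24}mE\Big[\int_0^1\sigma_t^4dt\Bigm|\HH_0\Big].
\]
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $\HH_0$. The fourth moments are finite by the Burkholder--Davis--Gundy inequality. On the $j$th sampling interval put $N_t=M_t-M_{(j-1)/m}$ and $V^{[j]}=\int\sigma_t^2dt$. By It\^o's formula,
\[
z_j^2-V^{[j]}=2\int N_t\,dN_t,\qquad Ez_j^4=6E\int N_t^2\sigma_t^2dt .
\]
The stochastic integrals are centered and orthogonal across intervals, which gives both equalities. Since $N_t^2\le E[z_j^2\mid\HH_t]$, we have $Ez_j^4\le6E[z_j^2V^{[j]}]$. The Cauchy--Schwarz inequality then gives $Ez_j^4\le36E(V^{[j]})^2\le36m^{-1}E\int\sigma_t^4dt$. Sum over $j$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:1}}

By \eqref{eq:A}, $\omega$ and the law of $(Z,A)$ determine the law of $(O_i,h_i)_{i\in\mathbb Z}$ and that of $\epsilon=\sum_jz_j$. This gives sufficiency and the last assertion. For necessity we recover $\omega$ and the law of $(Z,A)$ from the law of the observations. We repeatedly use the uniqueness of Mellin transforms: a finite measure on $(0,\infty)$ is determined by its moments of orders $p\in(0,2)$, if these are finite.

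The event $G_x=\{U_0>x\}$ is observable. It has positive probability under $P$, and hence under every $m$-equivalent model. In any such model, $h_1\ge\beta x$ on $G_x$, so on that event
\[
A_1h_1\le h_2\le\{A_1+\omega/(\beta x)\}h_1 .
\]
Since the days are independent, for $p\in(0,2)$,
\[
EA^p\le\frac{E[U_2^p;G_x]}{E[U_1^p;G_x]}=\frac{E[h_2^p;G_x]}{E[h_1^p;G_x]}\le E\Big(A+\frac\omega{\beta x}\Big)^p .
\]
Letting $x\to\infty$ determines the law of $A$, and hence that of $h_0/\omega$. The identity $EY_0^2=Eh_0^2$ now determines $\omega$. Thus the law of $h_0$ and the numbers $Eu^p=EU_0^p/Eh_0^p>0$ are determined.

For every Borel set $B$,
\[
E[U_1^p;O_0\in B]=Eu^p\,E[h_1^p;O_0\in B].
\]
This determines the law of $(O_0,h_1)$, and hence that of $(O_0,h_1-\omega)=h_0X$, where $X=(Z_0,A_0)\ne0$. Finally, $h_0X$ and $X$ have the same direction, and
\[
E\big[|h_0X|^p;X/|X|\in B\big]=Eh_0^p\,E\big[|X|^p;X/|X|\in B\big].
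\]
This determines the law of $X$. \qed

\subsection{Proof of Theorem \ref{thm:1}}

Let $\theta'\in\II_m(P)$ come from a model $P'$, and put $V'=\xi(\theta')^2$. By Proposition \ref{prop:1}, the law of $(Z,\xi(\theta'))$ under $P$ is the law of $(Z,\xi)$ under $P'$. Hence $\xi(\theta')\ge0$. Applying Lemma \ref{lem:ito} to both models gives
\begin{equation}\label{eq:two}
E[V'\mid u]=E[V\mid u],\qquad E[(R-V')^2\mid u]=E[(R-V)^2\mid u].
\end{equation}

\emph{Part (c).} Expanding the second identity yields
\[
\|V'-V\|_2^2=2E[(R-V)(V'-V)]\le2b_m\|V'-V\|_2,
\]
because $V'-V$ is a function of $(u,\xi)$. This proves \eqref{eq:gap}. If $V'=V$, then $\xi(\theta')=\xi$, and Assumption \ref{as:1}(b) together with $\omega'=\omega$ gives $\theta'=\theta$.

\emph{Reduction for (a) and (b).} Distinct points of $\II_m(P)$ have distinct $\alpha$-coordinates. Indeed, if $\alpha'=\alpha''$, then $\xi(\theta')-\xi(\theta'')=d(u)$ is an affine function of $u$. By \eqref{eq:two},
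\[
d(u)\,E[\xi(\theta')+\xi(\theta'')\mid u]=0 .
\]
Both variables are nonnegative, so $d(u)=0$ also where the second factor vanishes. Thus $d(u)=0$ almost surely, and $\theta'=\theta''$.

Suppose that $\II_m(P)$ contains three points, labeled so that $\alpha^{(1)}>\alpha^{(2)}>\alpha^{(3)}$. Put $\xi^{(k)}=\xi(\theta^{(k)})$. The event $G=\{\Var(\xi\mid u)>0\}$ has positive probability, since otherwise $\xi$ is a function of $u$, so that $b_m=0$ and (c) applies. Fix a value of $u$ in $G$, outside a null set, and work under the conditional law. Let $v=E[V\mid u]$, and let $\zeta$ be $\xi$ standardized to conditional mean zero and variance one.

Each $\xi^{(k)}$ is a nonnegative affine function of $\zeta$ with second moment $v$. The slopes are positive and increase with $k$. Therefore
\begin{equation}\label{eq:angle}
\xi^{(k)}=\sqrt v\,(\cos\phi_k+\zeta\sin\phi_k),\qquad0<\phi_1<\phi_2<\phi_3<\pi/2 .
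\end{equation}

\emph{Part (a).} Novikov's criterion states that a continuous local martingale $N$ started at zero satisfies $E\exp(N_1-\langle N\rangle_1/2)=1$ if $E\exp(\langle N\rangle_1/2)<\infty$. In the $k$th model, apply it to $N_t=\lambda\I(u\in B)(M_t-M_0)$, where $B$ is a bounded Borel set. The criterion holds because $(\xi^{(k)})^2\le C(1+u^2+V)$. With $S=z_1+\dots+z_m$ and $g(x)=e^{-\lambda^2x^2/2}$, we obtain
\begin{equation}\label{eq:exp}
E[e^{\lambda S}g(\xi^{(k)})\mid u]=1,\qquad k=1,2,3,
\end{equation}
for almost every $u$ and all positive integers $\lambda$.

For $k=1,2$, \eqref{eq:angle} and $\xi^{(3)}\ge0$ give
\[
\xi^{(k)}=\frac{\sin\phi_k}{\sin\phi_3}\,\xi^{(3)}+\sqrt v\,\frac{\sin(\phi_3-\phi_k)}{\sin\phi_3}\ge d
\]
for some $d>0$ depending on $u$. The chord of the unit circle joining the angles $\phi_1$ and $\phi_3$ crosses the radius at angle $\phi_2$ strictly inside the circle. Hence there are $t,\mu\in(0,1)$ with
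\[
t\xi^{(1)}+(1-t)\xi^{(3)}=\mu\xi^{(2)}<\xi^{(2)} .
\]
Choose an integer $\lambda$ so large that $\lambda d\ge1$ and $g(d)<(1-t)e^{-1/2}$. We claim that
\begin{equation}\label{eq:strict}
g(\xi^{(2)})<t\,g(\xi^{(1)})+(1-t)\,g(\xi^{(3)}) .
\end{equation}
If $\xi^{(3)}\ge1/\lambda$, this holds because $g$ is strictly decreasing and convex on $[1/\lambda,\infty)$. If $\xi^{(3)}<1/\lambda$, then $g(\xi^{(2)})\le g(d)<(1-t)g(\xi^{(3)})$.

Multiply \eqref{eq:strict} by $e^{\lambda S}$ and take conditional expectations. By \eqref{eq:exp} we get $1<1$, a contradiction. So $\II_m(P)$ has at most two points.

Next, $\II_m(P)\subset\II_1(P)$, because the data at frequency $1$ are a function of the data at frequency $m$. If $\II_1(P)$ contains a point $\theta'\ne\theta$, then $\|\xi(\theta')^2-V\|_2$ is a positive number that does not depend on $m$. Since $\rho_m\to0$, \eqref{eq:gap} excludes $\theta'$ for large $m$.

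\emph{Part (b).} Squaring \eqref{eq:angle} gives
\[
(\xi^{(k)})^2=v\Big\{\frac{1+\zeta^2}2+\zeta\sin2\phi_k+\frac{1-\zeta^2}2\cos2\phi_k\Big\}.
\]
These are three distinct points of the conditional $L^2$ space. They are the images of three points of the unit circle under an affine map. Its singular values are $v\sqrt{\ell_-}$ and $v\sqrt{\ell_+}$, where $\ell_-\le\ell_+$ are the eigenvalues of the conditional covariance matrix of $(\zeta,(1-\zeta^2)/2)$.

By \eqref{eq:two}, the three points lie on the sphere with center $R$ and radius $E[(R-V)^2\mid u]^{1/2}$. They are therefore not collinear, so $\ell_->0$, and their circumradius is at most the radius of the sphere. The circumradius of a triangle is the product of its sides divided by four times its area. The affine map multiplies each side by at least $v\sqrt{\ell_-}$ and the area by $v^2\sqrt{\ell_-\ell_+}$. So the circumradius is at least $v\ell_-/\sqrt{\ell_+}$. Integrating over $u$ and using Lemma \ref{lem:ito},
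\[
0<E\big[v^2\ell_-^2/\ell_+;G\big]\le\frac{24}mE\int_0^1\sigma_t^4dt .
\]
The middle term does not depend on $m$, so this is impossible for large $m$. \qed

\subsection{Proof of Theorem \ref{thm:2}}

Fix $s,\delta\in(0,1)$ and an integer $1\le k<m$. Let $\psi_0$ and $\psi_1$ be bounded probability densities that vanish outside $[0,k/m]$ and $(k/m,1]$, respectively. Let $p_x$ be the Gaussian density of $D=(z_1,\dots,z_k)$ when the spot variance is the deterministic function $s^2+x\psi_0$.

We call $(D,x^+,x^-)$ a \emph{coupling} if $x^\pm$ are bounded, the conditional density of $D$ given $x^+$ is $p_{x^+}$, and the conditional density of $D$ given $x^-$ is $p_{x^-}$. In that case $Ex^+=Ex^-$, since both equal $E|D|^2-s^2k/m$. Define
\[
e=\tfrac12\Big\{\sqrt{s^2+(x^+-x^-)/\delta}-s\Big\},\qquad\xi^\pm=s+(1\pm\delta)e .
\]
Then
\begin{equation}\label{eq:key}
(\xi^+)^2-(\xi^-)^2=4\delta e(s+e)=x^+-x^- .
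\end{equation}
Thus $y=(\xi^\pm)^2-s^2-x^\pm$ and $\bar v=E(\xi^\pm)^2$ do not depend on the sign. Put
\begin{equation}\label{eq:sigma}
(\sigma_t^\pm)^2=s^2+x^\pm\psi_0(t)+y\,\psi_1(t),\qquad0\le t\le1 .
\end{equation}

\begin{lemma}\label{lem:twin}
Suppose that $e$ is real, $\xi^\pm>0$, $\bar v<1$, and the right side of \eqref{eq:sigma} is positive. Then there are two standardized days with session volatilities $\sigma^\pm$ and $\xi=\xi^\pm$, under which $(Z,e)$ has the same law. If $\theta^\pm\in\Theta$ satisfy \eqref{eq:pair} and $(1+\delta)\alpha^+=(1-\delta)\alpha^-$, the resulting models $P^\pm$ are $m$-equivalent.
\end{lemma}

\begin{proof}
We build the day with sign $\pm$ as follows. On $[-1,0)$ set $\sigma_t^2=1-\bar v$. At time $0$ draw $x^\pm$ from its marginal law, independently of $W$. Run \eqref{eq:sigma} up to time $k/m$, which does not require $y$. At that time draw $x^\mp$ from its conditional law given $(D,x^\pm)$, using an independent uniform variable. Then compute $y$ and run \eqref{eq:sigma} up to time $1$. The volatility is adapted, $W$ remains a Brownian motion, $V=(\xi^\pm)^2$, and $EM_1^2=1$.

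For either sign, $(D,x^+,x^-)$ has the law of the coupling and is independent of $z_0\sim N(0,1-\bar v)$. Given these variables, the remaining returns are independent centered Gaussians whose variances are determined by $s^2+y\psi_1$. So the law of $(Z,e)$ does not depend on the sign. Finally,
\[
A=(\gamma^\pm+s\alpha^\pm)+(1\pm\delta)\alpha^\pm e+\beta^\pm u
\]
is the same function of $(Z,e)$ in both models. Now apply \eqref{eq:A}.
\end{proof}

If $|x^\pm|\le\eta$ and $|x^+-x^-|\le2\delta\eta$ with $2\eta<s^2$, then
\begin{equation}\label{eq:small}
|e|\le\eta/s,\qquad|y|\le C_s\eta .
\end{equation}
The hypotheses of the first part of Lemma \ref{lem:twin} therefore hold once $\eta$ is small, depending only on $s$ and the bounds on $\psi_0$ and $\psi_1$.

\emph{Part (a).} We may assume $m\ge2$, since $2$-equivalence implies $1$-equivalence. Label the points so that $\alpha^+<\alpha^-$, and set $\delta=(\alpha^--\alpha^+)/(\alpha^-+\alpha^+)$. Take $k=\lfloor m/2\rfloor$, and fix smooth densities $\psi_0$ and $\psi_1$ with supports in $(0,1/3)$ and $(1/2,1)$.

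Let $\kappa=\delta\eta$ with $\eta$ small. Let $x^+=\pm\kappa$ with equal probabilities, and draw $D$ from $p_{x^+}$. Given $D$, let $x^-$ be an independent draw from the conditional law of $x^+$. Then $(D,x^-)$ has the law of $(D,x^+)$, so this is a coupling. We call it the \emph{two-point coupling}.

Lemma \ref{lem:twin} gives $m$-equivalent models with the stated volatility properties. The variable $e$ is nondegenerate and independent of the Gaussian $z_0$, so Assumption \ref{as:1} holds. As $V$ is bounded, Theorem \ref{thm:1}(a) excludes a third point.

\emph{Part (b).} Let $s^2=3/4$, and fix a small $a>0$ and a large $L$. Take $k=\lfloor(1-a)m\rfloor$, uniform densities $\psi_0$ and $\psi_1$, $\eta=a^2$, and $\delta=L/(2\eta\sqrt m)$. Starting from $\theta=(1,0.1,0.5,0.2)$, keep $\omega$ and $\beta$ and set
\begin{equation}\label{eq:thetas}
\alpha^\pm=\alpha/(1\pm\delta),\qquad\gamma^\pm=\gamma+s(\alpha-\alpha^\pm).
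\end{equation}
For small $\delta$ these parameters meet the conditions of Lemma \ref{lem:twin}.

Let $x^+$ be uniform on $J=[-m^{-1/4},m^{-1/4}]$, and draw $D$ from $p_{x^+}$. Put $\hat x=|D|^2-s^2k/m$ and $x^*=2\hat x-x^+$. If $x^*\in J$ and $|x^*-x^+|\le L/\sqrt m$, set $x^-=x^*$ with probability $\min\{1,p_{x^*}(D)/p_{x^+}(D)\}$. In all other cases set $x^-=x^+$.

For fixed $D$, the map $x^+\mapsto x^*$ is a reflection and preserves Lebesgue measure. The density of accepted moves is proportional to $\min\{p_{x^+}(D),p_{x^*}(D)\}$ on a set that the reflection preserves, so it is invariant under the reflection. Hence $(D,x^-)$ has the law of $(D,x^+)$, and we have a coupling. For large $m$, \eqref{eq:small} and $\psi_1\le1/a$ give $|(\sigma_t^\pm)^2-s^2|\le Ca$ on $[0,1]$. For small $a$, Lemma \ref{lem:twin} therefore applies, and $1/5\le\sigma_t^2\le1$ throughout the day.

Up to a constant, $\log p_x(D)=-(k/2)(\log w+|D|^2/w)$ with $w=s^2k/m+x$. Its derivative in $x$ vanishes at $\hat x$, and $x^+$ and $x^*$ are symmetric about $\hat x$. On $\{|x^*-x^+|\le L/\sqrt m\}$, Taylor's formula thus gives
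\[
\log\{p_{x^*}(D)/p_{x^+}(D)\}=O(L^3m^{-1/2}).
\]
The central limit theorem for $\chi_k^2$ shows that $\sqrt m(x^*-x^+)$ converges in law to a variable $N\sim N(0,8s^4(1-a))$. It follows also that $P(x^*\notin J)\to0$. By bounded convergence,
\[
mE(x^+-x^-)^2\to E[N^2;|N|\le L].
\]
In particular, $e$ is nondegenerate for large $m$, and Assumption \ref{as:1} holds.

Each return is conditionally Gaussian given the information at the start of its interval. Lemma \ref{lem:ito} therefore gives $m\rho_m^2\le2E\int_0^1\sigma_t^4dt\le2s^4+Ca$. Under $P^+$ we have $\xi(\theta^-)^2-V=x^--x^+$ by \eqref{eq:key}. Thus
\[
\liminf_{m\to\infty}\frac{\|\xi(\theta^-)^2-V\|_2^2}{\rho_m^2}\ge\frac{E[N^2;|N|\le L]}{2s^4+Ca}.
\]
The right side tends to $4$ as $L\to\infty$ and $a\to0$. \qed

\subsection{Proof of Theorem \ref{thm:3}: lower bounds}

\emph{The term $\min(b,m^{-1/2})$.} We may assume $b>0$. Use the two-point coupling with $s^2=3/4$, a fixed small $\eta$, $\kappa=c_0\min(b,m^{-1/2})$ and $\delta=\kappa/\eta$. Take the parameters \eqref{eq:thetas}, with $c_0$ small.

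Put $w=(p_\kappa-p_{-\kappa})/(p_\kappa+p_{-\kappa})$, evaluated at $D$. Then $Ew=0$. Under $p_\kappa$ and $p_{-\kappa}$ the variances of each coordinate have ratio $1+O(\kappa)$, so
\[
Ew^2=\frac12\int\frac{(p_\kappa-p_{-\kappa})^2}{p_\kappa+p_{-\kappa}}\le\int(\sqrt{p_\kappa}-\sqrt{p_{-\kappa}})^2\le Cm\kappa^2\le\frac12 .
\]
For $i,j\in\{-1,1\}$, it follows that
\begin{equation}\label{eq:atoms}
P(x^+=i\kappa,\ x^-=j\kappa)=\tfrac14E[(1+iw)(1+jw)]\ge\tfrac18 .
\end{equation}

We next bound $b_m$ under $P^+$; the argument for $P^-$ is the same. The part of $R-V$ that arises after time $k/m$ is centered given $(u,D,x^+,x^-)$. The earlier part $N_0=|D|^2-s^2k/m-x^+$ is centered given $x^+$, and $\|N_0\|_2\le Cm^{-1/2}$. Hence
\[
\big|E[N_0;x^+=i\kappa,\ x^-=j\kappa]\big|=\tfrac12\big|E[N_0w;x^+=i\kappa]\big|\le C\kappa .
\]
The variable $u$ is independent of the session, and $\xi$ is a function of $(x^+,x^-)$. By \eqref{eq:atoms}, $b_m\le C\kappa\le b$ for small $c_0$.

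Both models satisfy Assumption \ref{as:2} with a constant $K_0(\tau)$. Part (a) holds because $\xi\le1$ and $\|u\|_8=105^{1/8}\sqrt{1-\bar v}\le1$. Part (b) is clear. Part (c) follows from \eqref{eq:atoms} and the independence of $u$ and $\xi$. For (d), $\epsilon$ is the sum of a Gaussian with variance near $1/4$ and an independent symmetric variable with variance at most one. Its density is therefore bounded, Lipschitz, and bounded below on compact sets, uniformly in $m$ and $b$. Symmetry and Chebyshev's inequality also give $c\le|q_\tau|\le C$.

The two models have the same law of observations and the same $q_\tau$, while $|\alpha^+-\alpha^-|\ge2\alpha\delta$. An estimator cannot lie in each of two disjoint balls with probability at least $3/4$. This proves the bound for $\theta$ and $\theta_\tau$.

\emph{The term $n^{-1/2}$.} Let $\sigma^2=1/4$ at night and $\sigma\equiv\xi$ during the session. Take $\xi$ independent of $W$, with $E\xi^2=3/4$ and with a density whose square root is smooth and supported in $[0.8,0.9]$. Then $b_m=0$. Compare $\theta=(1,0.1,0.5,0.2)$ with the parameter in which $\omega=1$ is replaced by $1+t$, where $t=c_1n^{-1/2}$. Both models belong to $\PP(0)$ for large $K$, and they share the same $q_\tau\ne0$.

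Reveal $h_1$ and, for $1\le i\le n$, the overnight return and $\sqrt{IV_i}$. Given these variables, the law of the intraday returns is the same in both models. The two laws of $h_1$ are absolutely continuous and differ by the scale factor $1+t$, so their total variation distance tends to zero with $t$.

Given the same $h_1$ and the same revealed past, \eqref{eq:model} gives $0\le h_i'-h_i\le t/(1-\gamma)$. The next revealed pair is thus a copy of $(z_0,\xi)$ at two scales whose ratio is $1+O(t)$. The Hellinger affinity of these two laws is at least $1-Ct^2$. Given $h_1$, the affinity of the whole sequence is therefore at least $(1-Ct^2)^n$. For small $c_1$ the two laws of the data are at total variation distance less than $1/2$. This proves the bound for $\omega$, $\theta$ and $\theta_\tau$. \qed

\subsection{Proof of Theorem \ref{thm:3}: upper bounds}

Constants in this subsection are uniform over $\PP=\PP(\infty)$. By Assumption \ref{as:2}, \eqref{eq:A} and the Burkholder--Davis--Gundy inequality, the variables $h_i,u,\xi,\epsilon$ and $\sqrt R$ are bounded in $L^8$. We first make Proposition \ref{prop:1} quantitative.

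\begin{lemma}\label{lem:inst}
There are $x_1,\dots,x_J>0$, depending only on $K$, such that for every $P\in\PP$ and every polynomial $\pi$ of degree at most three,
\[
\max_{j\le J}\big|E[(U_0-x_j)_+\,\pi(h_1)]\big|\ge c|\pi|,
\]
where $|\pi|$ is the norm of the coefficient vector.
\end{lemma}

\begin{proof}
By a time change, $M_0$ is a Brownian motion evaluated at an integrable stopping time that is at least $1/K$. Optional sampling and Jensen's inequality give $E\varphi(M_0)\ge E\varphi(N/\sqrt K)$ for convex $\varphi\ge0$, where $N$ is standard normal. As $h_0\ge1/K$,
\[
E(U_0-x)_+\ge E(K^{-3/2}|N|-x)_+>0 .
\]
Given $\pi$ with $|\pi|=1$, choose $x$ so that $\pi$ has constant sign and is bounded away from zero on $[x/K,\infty)$. Since $h_1>x/K$ on $\{U_0>x\}$, the quantity $|E[(U_0-x)_+\pi(h_1)]|$ is bounded below uniformly over $\PP$. By the moment bounds, the same holds on a neighborhood of $\pi$. Finitely many such neighborhoods cover the unit sphere.
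\end{proof}

Let $\Psi_i$ be the observable vector with coordinates
\[
Y_i^2,\qquad(U_i-x_j)_+U_{i+1}^k,\qquad(U_i-x_j)_+U_{i+2}^k,\qquad U_i^aRV_i^rU_{i+1}^k,
\]
where $j\le J$, the exponents are nonnegative integers, $k\le3$, and $a+2r+k\le3$ in the last group.

\begin{lemma}\label{lem:stab}
For $P,P'\in\PP$, put $d=|E\Psi_0-E'\Psi_0|$. Then $|\omega-\omega'|\le Cd$ and $|\theta-\theta'|\le C(d+b_m+b_m')$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $Cd$. For $k\le3$ let $\nu_k=Eu^k/E'u^k$. The moments $Eu^k$ are bounded above, and they are bounded below by the convexity argument in the previous proof. For a fixed $j$, put $H_{ik}=E[(U_0-x_j)_+h_i^k]$. Independence of the days gives
\[
H_{ik}'\approx\nu_kH_{ik}\quad(i=1,2),\qquad H_{2k}=\sum_{l=0}^k\binom kl\omega^{k-l}EA^l\,H_{1l}.
\]
The second identity also holds under $P'$. Combining these relations gives $E[(U_0-x_j)_+\pi_k(h_1)]\approx0$ for every $j$, where
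\[
\pi_k(t)=\sum_{l=0}^k\binom kl\big\{\nu_l(\omega')^{k-l}E'A^l-\nu_k\omega^{k-l}EA^l\big\}t^l .
\]
By Lemma \ref{lem:inst}, the constant coefficient satisfies $(\omega')^k-\nu_k\omega^k\approx0$. Since $Eu^2=EU_0^2/EY_0^2$, we have $\nu_2\approx1$. Hence $\omega'\approx\omega$, then $\nu_k\approx1$, and then $E'h_0^k\approx Eh_0^k$ for $k\le3$. Next,
\[
E[U_0^aRV_0^rU_1^k]=Eu^k\sum_{l=0}^k\binom kl\omega^{k-l}\,Eh_0^{a+2r+l}\,E[u^aR^rA^l].
\]
The coefficient of the term $l=k$ is bounded below, so induction on $k$ yields
\begin{equation}\label{eq:mom}
E[u^aR^rA^k]\approx E'[u^aR^rA^k],\qquad a+2r+k\le3 .
\end{equation}

Regard $\xi(\theta)$ and $\xi(\theta')$ as linear forms in $(1,u,A)$. Let $w=\xi(\theta')-\xi(\theta)$, and let $\Delta$ be the norm of its coefficient vector. Then $\Delta\le C$ and $|(\gamma,\alpha,\beta)-(\gamma',\alpha',\beta')|\le C\Delta$. By the definition of $b_m$,
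\[
|E[\{R-\xi(\theta)^2\}w]|\le Cb_m\Delta,\qquad|E'[\{R-\xi(\theta')^2\}w]|\le Cb_m'\Delta .
\]
By \eqref{eq:mom}, replacing $E'$ by $E$ in the second bound costs at most $Cd\Delta$. Subtracting gives
\[
E[w^2\xi(\theta)]+E[w^2\xi(\theta')]\le C(d+b_m+b_m')\Delta .
\]
The first term is at least $c\Delta^2$ by Assumption \ref{as:2}(a)--(c). By \eqref{eq:mom}, the second is at least $E'[w^2\xi(\theta')]-Cd\Delta\ge-Cd\Delta$. Thus $\Delta\le C(d+b_m+b_m')$.
\end{proof}

\emph{Estimation of $\theta$ and $\omega$.} Let $\bar\Psi$ be the average of $\Psi_1,\dots,\Psi_{n-2}$. Each coordinate of $\Psi_i$ is a product of at most four factors that are bounded in $L^8$. Each factor is a Lipschitz function of $h_i$. Its Lipschitz constant depends only on the standardized days $i,i+1,i+2$ and is bounded in $L^8$.

Replace all days up to day $2$ by independent copies, and mark the result with a star. For $i\ge3$ we have $h_i-h_i^*=A_{i-1}\cdots A_3(h_3-h_3^*)$. H\"older's inequality then bounds the $L^2$ norm of $\Psi_i-\Psi_i^*$ by $C(1-1/K)^i$. As $\Psi_i^*$ is independent of $\Psi_0$, the autocovariances decay geometrically, and $E|\bar\Psi-E\Psi_0|^2\le C/n$.

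Choose a sequence of models $P'\in\PP$ whose values $(E'\Psi_0,b_m')$ are dense among all such values. Select the first one that comes within $1/n$ of the infimum of $|\bar\Psi-E'\Psi_0|+b_m'$, and let $\tilde\theta$ be its parameter. For the selected model,
\[
d+b_m'\le2|\bar\Psi-E\Psi_0|+b_m+1/n .
\]
Lemma \ref{lem:stab} gives
\begin{equation}\label{eq:upper}
(E|\tilde\theta-\theta|^2)^{1/2}\le C(n^{-1/2}+b_m).
\end{equation}
On $\PP(b)$ we have $b_m\le C\min(b,m^{-1/2})$, which proves the bound for $\theta$. Repeating the selection without the penalty $b_m'$ gives $d\le2|\bar\Psi-E\Psi_0|+1/n$, and hence the bound for $\omega$.

\emph{Estimation of $\theta_\tau$.} Put $r_n=n^{-1/2}+b_m+1/m$. Compute $\tilde\theta$ from the first $n_1=\lceil n/2\rceil$ days. Let $\hat h_i(\vartheta)$ follow the recursion \eqref{eq:model} with parameter $\vartheta$, with $RV_i$ in place of $IV_i$, and with $\hat h_1=0$. Let $F$ be the distribution function of $\epsilon$, and define
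\[
\hat F(y)=\frac1{n-n_1}\sum_{i>n_1}\I\{Y_i\le y\hat h_i(\tilde\theta)\}.
\]
We claim that $E|\hat F(y)-F(y)|\le Cr_n$ for each $y$ in a fixed bounded interval.

Given the earlier days, the $i$th indicator has mean $F(y\hat h_i(\tilde\theta)/h_i)$. Replacing the indicators by these means costs $Cn^{-1/2}$ in $L^1$. On the segment from $\theta$ to $\tilde\theta$, the $\gamma$-coordinate is at most $1-1/K$, so the supremum of the gradient of $\hat h_i$ is bounded in $L^2$. The Lipschitz density $f$ is bounded. By \eqref{eq:upper}, replacing $\tilde\theta$ by $\theta$ therefore costs at most $Cr_n$.

Let $\chi=\sqrt R-\xi$. Then
\begin{equation}\label{eq:chi}
|\chi|\le|R-V|/\xi,\qquad\chi=(R-V-\chi^2)/(2\xi).
\end{equation}
Thus $E\chi^2\le C/m$ and $E|E[\chi\mid u,\xi]|\le C(b_m+1/m)$. Moreover,
\[
\hat h_i(\theta)-h_i=\alpha\sum_{l=1}^{i-1}\gamma^{l-1}h_{i-l}\chi_{i-l}-\gamma^{i-1}h_1,
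\]
and by Assumption \ref{as:2}(d),
\[
F\{y\hat h_i(\theta)/h_i\}-F(y)=yf(y)\frac{\hat h_i(\theta)-h_i}{h_i}+O\big(\{\hat h_i(\theta)-h_i\}^2\big).
\]
After averaging over $i$, the remainder and the initial value contribute at most $C(1/m+1/n)$ in $L^1$. Given all the pairs $(u_j,\xi_j)$, the $h_j$ are fixed and the $\chi_j$ are independent. For each $l$, the average over $i$ of $(h_{i-l}/h_i)\chi_{i-l}\I(i>l)$ thus has $L^1$ norm at most $C\{b_m+1/m+(nm)^{-1/2}\}$. Summing with weights $\gamma^{l-1}$ proves the claim.

By Chebyshev's inequality, $|q_\tau|\le B:=\min(\tau,1-\tau)^{-1/2}$. Let $\tilde q$ be the $\tau$-quantile of $\hat F$, truncated to $[-B,B]$. For $0<t\le1/(2K^2)$ we have $|F(q_\tau\pm t)-\tau|\ge t/(2K)$. The claim and Markov's inequality give $P(|\tilde q-q_\tau|>t)\le Cr_n/t$. Because of the truncation, this extends to all $t>0$ with a larger $C$. Hence $\tilde q\tilde\theta$ is within $Cr_n$ of $\theta_\tau$ with probability at least $3/4$. If $b\ge1/m$, then $r_n\le C\{n^{-1/2}+\min(b,m^{-1/2})\}$ on $\PP(b)$. \qed

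\subsection{Proof of Theorem \ref{thm:4}}

It suffices to treat the target $E\xi$. On $\mathcal D(\eta)$ we have $\xi\ge1/4$, $|\xi-\sigma_0|\le\eta$ and $\rho_m\le Cm^{-1/2}$. Since $\sigma_0$ is $\HH_0$-measurable, Lemma \ref{lem:ito} and \eqref{eq:chi} give
\[
|E\sqrt R-E\xi|\le\Big|E\Big[(R-V)\Big(\frac1{2\xi}-\frac1{2\sigma_0}\Big)\Big]\Big|+\frac Cm\le C\eta m^{-1/2}.
\]

For the lower bound, use the two-point coupling with $s^2=3/4$, with $\eta'=c_1\eta$ in place of $\eta$, and with $\kappa=c_2m^{-1/2}$. Choose $c_1$ so small that, by \eqref{eq:small}, both days of Lemma \ref{lem:twin} belong to $\mathcal D(\eta)$. Choose $c_2\le c_1/2$ so small that \eqref{eq:atoms} holds. Then $\delta=\kappa/\eta'\le1/2$.

Taking expectations in \eqref{eq:key} gives $Ee=-Ee^2/s$, and \eqref{eq:atoms} gives $Ee^2\ge c(\eta')^2$. Therefore
\[
|E\xi^+-E\xi^-|=2\delta\,Ee^2/s\ge c\kappa\eta'\ge c\,\eta m^{-1/2}.
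\]
Every statistic $T(Z)$ has the same mean under the two days. Under one of them its bias is at least half of this difference. \qed

\end{document}
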